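# Post-Screening Portfolio Selection at the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uematsu and Tanaka (2026) show that Lasso screening retains the $s$ assets of a sparse mean–variance portfolio when the smallest signal dominates $\sqrt{\phi s\log N/T}$. Here $N$ is the number of assets, $T$ the sample size, and $\phi$ a bound on factor strength. We give a screening step, made of $O(\log T)$ convex programs, that selects exactly these assets once the smallest signal exceeds a constant multiple of $\sqrt{\log N/T}$. This order is optimal. The result needs no factor structure, no bound on the largest covariance eigenvalue, and no separate restriction on $s$. Returns may be non-Gaussian and serially dependent. The resulting Sharpe ratio loss is $O((s+\log N)/T)$. We also show that the threshold for the unmodified Lasso is $\sqrt{\phi\log N/T}$, and that best subset selection can fail where our procedure succeeds.

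Keywords: Mean-Variance Portfolio, Asset Screening, Exact Support Recovery, Minimum Signal Condition, Recursive Score

## 1 Introduction

The efficient portfolio of Markowitz (1952) is hard to estimate when assets outnumber observations. If it holds only some of the assets, an investor can identify those first and choose their weights afterwards. Uematsu and Tanaka (2026), hereafter UT, develop this idea as *post-screening portfolio selection* (PS$^2$). They screen by a Lasso regression of a constant on excess returns.

Their guarantee asks each relevant coefficient to exceed the noise level $\sqrt{\log N/T}$ by a factor much larger than $\sqrt{\phi s}$. It also requires $s$ to be of smaller order than $\sqrt T$. Must screening become harder in this way as the portfolio diversifies or the factors strengthen? We show that it need not.

### 1.1 Recursive screening: Updating the score with new data

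Our procedure starts from a Lasso fit and revises it several times. Each revision lifts the penalty from coefficients that are already large. Between revisions, the least squares score is updated using a block of returns that has not yet been used.

The revisions shrink geometrically, so later blocks can be short. The accumulated score error then stays at the noise level in any fixed direction. This includes the directions that decide selection, although the investor does not know them.

### 1.2 Why modify the screening step: Two sources of bias

The first source is the penalty. A common factor can transmit the shrinkage of many positions to a single asset and cancel its signal. Under the conditions of UT, this costs the Lasso a factor $\sqrt\phi$.

The second source is least squares itself. When a constant is regressed on returns, the population residual is a function of the regressors. It is orthogonal to them, but its conditional mean is not zero. An irrelevant asset that co-moves with the volatility of the relevant assets can then have a spurious score of order $s/T$. This exceeds the noise level when $s\gg\sqrt{T\log N}$, and it misleads even an exhaustive search.

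### 1.3 Main contributions

- **Exact screening under an optimal signal condition.** Theorem 1 replaces $\sqrt{\phi s\log N/T}$ by $\sqrt{\log N/T}$ and strengthens sure screening to exact recovery. Its assumptions are weaker than those of UT, and $s$ may be of order $T/\log N$. Theorem 3 gives a matching lower bound.

- **Portfolio guarantees free of factor strength.** Theorem 2 and Corollary 1 reduce the squared weight error and the Sharpe ratio loss to $O((s+\log N)/T)$. With one extra term, they also cover weak signals and approximate sparsity.

- **Limits of the standard screening rules.** Theorem 4 removes $\sqrt s$ from the condition of UT for the unmodified Lasso and shows that $\sqrt\phi$ must stay. Theorem 5 shows that best subset selection can fail far above the noise level, even when $s$ is known and the covariance matrix is the identity.

### 1.4 Related works

The regression formulation is due to Britten-Jones (1999), and Ao, Li and Zheng (2019) combine it with the Lasso. For i.i.d. sub-Gaussian data and essentially our class of covariance matrices, Fan, Weng and Zhou (2019) estimate $\Sigma^{-1}\mu$ with squared error of order $s\log N/T$. They prove a lower bound of order $s\log(N/s)/T$. Thresholding based on their bound needs a signal of order $\sqrt{s\log N/T}$.

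Support recovery for $\Sigma^{-1}\mu$ also arises in discriminant analysis. Mai, Zou and Yuan (2012) require $s^2\log N=o(T)$. Kolar and Liu (2015) reach $T\asymp s\log N$ for Gaussian data, either under an irrepresentable condition or by exhaustive search. We need none of these three ingredients.

In correctly specified regression, selection at the noise level is known for nonconvex penalties (Zhang, 2013; Wang, Liu and Zhang, 2014; Fan, Liu, Sun and Zhang, 2018) and for best subset selection (Guo, Zhu and Fan, 2020). These analyses rely on the accuracy of least squares on the true support. Under misspecification, that estimator can have a bias of order $s/T$. Chang, Kuchibhotla and Rinaldo (2023) study this bias for a given set of regressors and correct it in dimension $o(T^{2/3})$. In our problem the set is unknown.

Our procedure combines three existing devices:

- the capped-$\ell_1$ reweighting, and the counting argument behind its contraction, of Zhang (2010, 2013);
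- the recursive gradient of Nguyen et al. (2017) and Fang et al. (2018);
- shrinking search regions, as in Agarwal, Negahban and Wainwright (2012).

Our contribution is to use the recursive gradient to construct a moving comparison point that does not have the least squares bias, and to show that the iterates track it.

### 1.5 Organization

Section 2 recalls the portfolio problem and the guarantees of UT. Section 3 describes the procedure, Section 4 states the theory, and Section 5 concludes. The proofs appear in the Supplementary Material that follows the references.

## 2 Preliminaries

### 2.1 Minimum variance portfolio

The excess returns $r_1,\dots,r_T\in\mathbb R^N$, with $N\ge3$, have common mean $\mu\ne0$ and positive definite covariance matrix $\Sigma$. Put
$$
M=\Sigma+\mu\mu',\qquad \theta=\mu'\Sigma^{-1}\mu,\qquad \beta=M^{-1}\mu=\frac{\Sigma^{-1}\mu}{1+\theta},\qquad \lambda_0=\sqrt{\frac{\log N}{T}} .
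$$
The portfolio of least variance with expected return $\bar\rho>0$ is
$$
w^*=\frac{\bar\rho}{\theta}\Sigma^{-1}\mu=\frac{\bar\rho\,\beta}{\mu'\beta}.
$$
It maximizes $\mathrm{SR}(w)=w'\mu/\sqrt{w'\Sigma w}$, and the maximum is $\sqrt\theta$. Let $S$ be the common support of $w^*$ and $\beta$. Write $s=|S|$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$.

We write $\|u\|_M^2=u'Mu$ and define $\|u\|_\Sigma$ likewise. Note that $\|\beta\|_M^2=\mu'\beta=\theta/(1+\theta)<1$, so $|\mu'u|\le\|u\|_M$. Matrix norms are induced norms, $e_j$ is the $j$th unit vector, and $\iota$ is the $T$-vector of ones.

### 2.2 Existing guarantees

Let $R=(r_1,\dots,r_T)'$. With the constant response normalized to one, Lasso screening selects the support $\hat S_{\mathsf L}$ of
$$
\hat\beta_{\mathsf L}\in\arg\min_x\ T^{-1}\|\iota-Rx\|_2^2+2\lambda_{\mathsf L}\|x\|_1 .
$$
UT consider $r_t=\mu+Bf_t+\varepsilon_t$, with $\mu=B\mu_f+\mu_\varepsilon$ and a fixed number of factors. Their conditions are as follows.

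- **(U1)** The centered vectors $f_t$ and $\varepsilon_t$ are sub-Gaussian, mutually independent, and independent over time. Their covariance matrices $\Sigma_f,\Sigma_\varepsilon$ have eigenvalues of constant order, and $\|\Sigma_\varepsilon^{-1}\|_\infty=O(1)$.
- **(U2)** $\|B\|_2=O(\sqrt\phi)$, $\|B\|_1=O(\phi)$, $\|B\|_\infty=O(1)$, and $\lambda_{\min}(B'B)\gtrsim\sqrt\phi$.
- **(U3)** $\|\mu_f\|_2=O(\phi^{-1/2})$, $\|\mu_\varepsilon\|_2\asymp1$, and $\|B'\Sigma_\varepsilon^{-1}\mu_\varepsilon\|_2=o(\sqrt\phi)$.
- **(U4)** $\phi\le s$ and $s\sqrt{\phi/T}\log N=O(1)$.

Their Theorem 1 states that $S\subseteq\hat S_{\mathsf L}$ with high probability if $\lambda_{\mathsf L}\asymp\sqrt\phi\,\lambda_0$ and
$$
\beta_{\min}\big/\sqrt{\phi s\log N/T}\to\infty. \tag{2.1}
$$
For the OLS portfolio on $\hat S_{\mathsf L}$, their Theorem 2 and Corollary 1 bound the $\ell_2$ weight error and the Sharpe ratio loss by constant multiples of, respectively,
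$$
\max\{\phi,\sqrt s\}\sqrt{\frac{s\log N}{T}}\qquad\text{and}\qquad \max\{\phi^2,s\}\frac{\phi s\log N}{T}. \tag{2.2}
$$

## 3 Methodology

Let $K$ be the constant in Condition 1 below, or any upper bound on it, and let $A$ be a large constant. Set
$$
\lambda=A\lambda_0,\qquad \tau=100K\lambda,\qquad L=\lceil\log_2(T/\log N)\rceil,\qquad h_k=2^{1-k}.
$$
Take consecutive blocks of dates $I_0,\dots,I_{L+1}$, in chronological order, with sizes
$$
n_0=n_{L+1}=\lfloor T/4\rfloor,\qquad n_k=\lfloor T(2^{-k}+L^{-1})/4\rfloor\quad(1\le k\le L).
$$
These sizes sum to at most $T$. Let $\hat\mu_k$ and $\hat M_k$ be the averages of $r_t$ and $r_tr_t'$ over $I_k$.

**Procedure 1 (recursive PS$^2$).**

*Step 1.* Set $b_0=0$ and $g_0=\hat\mu_0$. For $k=0,\dots,L$, do the following.

(a) Let $F_k=\{j:|b_{k,j}|>\tau\}$. Take $b_{k+1}$ to be a measurably chosen minimizer of
$$
\tfrac12(x-b_k)'\hat M_0(x-b_k)-g_k'(x-b_k)+\lambda\sum_{j\notin F_k}|x_j| \tag{3.1}
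$$
subject to
$$
(x-b_k)'\hat M_0(x-b_k)+\lambda^2\|x-b_k\|_1^2\le4h_k^2. \tag{3.2}
$$

(b) If $k<L$, set $g_{k+1}=g_k-\hat M_{k+1}(b_{k+1}-b_k)$.

Finally, put $\hat\beta=b_{L+1}$ and $\hat S=\{j:\hat\beta_j\ne0\}$.

*Step 2.* Hold the assets in $\hat S$ with weights $\hat w=\bar\rho\,\hat\beta/(\hat\mu_{L+1}'\hat\beta)$. Set $\hat w=0$ if the denominator vanishes.

Each program is convex and has a compact feasible set. For $k=0$, (3.1) is the Lasso objective on block $I_0$. The vector $g_k$ estimates the population score $\mu-Mb_k$. The procedure uses no knowledge of $s$, $\phi$, or $\beta_{\min}$.

## 4 Statistical Theory

**Condition 1.** The returns are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. For some $K\ge1$, the following hold for all $t$ and all $u$ with $\|u\|_M=1$:

(a) $\lambda_{\min}(M)\ge1/K$ and $\max_jM_{jj}\le K$;

(b) $\mathbb E[\exp\{(u'r_t)^2/K^2\}\mid\mathcal F_{t-1}]\le2$ almost surely;

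(c) $\sum_{i=t+1}^T\big|\mathbb E[(u'r_i)^p\mid\mathcal F_t]-\mathbb E(u'r_i)^p\big|\le K$ almost surely, for $p=1,2$.

Part (a) permits any number of factors of any strength, including $\lambda_{\max}(\Sigma)\asymp N$. The sum in (c) vanishes for independent returns. It is also bounded for regime-switching returns that are independent and sub-Gaussian given a stationary, uniformly ergodic Markov regime.

Conditions (U1)–(U3) imply Condition 1. They give $\|\mu\|_2=O(1)$, bounded variances, and $M\succeq\Sigma_\varepsilon$, which yields (a). The sub-Gaussian norm of $u'r_t$ is at most a constant times $|u'\mu|+\|B'u\|_2+\|u\|_2\lesssim\|u\|_M$, which yields (b).

Fix $\nu>0$. "With high probability" means with probability at least $1-CN^{-\nu}$. Throughout, $A$ is a fixed constant that is sufficiently large in terms of $K$ and $\nu$. The positive constants $C,c$ depend only on $K,\nu,A$.

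### 4.1 Exact screening

**Theorem 1 (screening at the noise level).** *Suppose that Condition 1 holds and*
$$
\beta_{\min}\ge3\tau=300KA\sqrt{\frac{\log N}{T}}. \tag{4.1}
$$
*Then, with high probability, $\operatorname{sgn}(\hat\beta_j)=\operatorname{sgn}(w_j^*)$ for every $j$. In particular, $\hat S=S$.*

Condition (2.1) eventually implies (4.1), so the theorem covers every market covered by UT. No sample size condition is needed beyond (4.1). Since $s\beta_{\min}^2\le\|\beta\|_2^2\le K$, that condition already forces $s\lesssim T/\log N$. This order is attained when $\Sigma=I$ and the relevant means are equal.

Strong factors may still make $w^*$ dense, as UT explain. The theorem shows that when $w^*$ is sparse, the collinearity they create does not raise the order of the required signal.

### 4.2 Post-screening weights

The next result assumes neither exact sparsity nor a minimum signal. Define
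$$
J=\{j:|\beta_j|\ge3\tau\},\qquad m=|J|,\qquad \delta=\big(\lambda\|\beta_{J^c}\|_1\big)^{1/2}.
$$

**Theorem 2 (weight estimation).** *Suppose that Condition 1 holds, $1/K\le\theta\le K$, and $\lambda+\delta\le c$. Then, with high probability,*
$$
\|\hat w-w^*\|_2+\|\hat w-w^*\|_\Sigma\le C\bar\rho\left(\sqrt{\frac{m+\log N}{T}}+\delta\right),\qquad
\|\hat w-w^*\|_\infty\le C\bar\rho\,(\lambda_0+\delta).
$$

**Corollary 1 (Sharpe ratio).** *Under the same conditions, with high probability,*
$$
0\le\mathrm{SR}(w^*)-\mathrm{SR}(\hat w)\le C\left(\frac{m+\log N}{T}+\delta^2\right).
$$

The derivation of (2.2) also takes $\theta$ to be of constant order. Under (4.1) we have $m=s$ and $\delta=0$, so the two rates in (2.2) improve to
$$
\sqrt{\frac{s+\log N}{T}}\qquad\text{and}\qquad\frac{s+\log N}{T}.
$$
If $s_0$ of the nonzero coefficients are below $3\tau$ in magnitude, then $\delta^2\le Cs_0\log N/T$. Thus only the weak assets each cost a logarithmic factor. The case $s_0=s$ recovers the worst-case rate of Fan, Weng and Zhou (2019).

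### 4.3 Optimality of the signal condition

The order in (4.1) cannot be lowered, even if a long list of false discoveries is acceptable. The argument is a standard change of measure.

**Theorem 3 (lower bound).** *Let $0<\eta\le1$, $2\le s\le N/2$, and $s\log N\le T$. For every screening rule $\tilde S$, there is an i.i.d. Gaussian market with $\Sigma=I$, $\theta\in[1,2]$, $|S|=s$, and $\beta_{\min}\ge\sqrt{\eta/18}\,\lambda_0$ in which*
$$
\mathbb P\big(S\subseteq\tilde S,\ |\tilde S|\le N^{1-\eta}\big)\le\sqrt2\,N^{-\eta/4}.
$$

### 4.4 Limits of least squares screening

**Theorem 4 (unmodified Lasso screening).**

*(a) Suppose that Condition 1 holds, $\theta\le K$, $s\lambda_0\le K$, and $A\lambda_0\le\lambda_{\mathsf L}\le c/\sqrt s$. If $\beta_{\min}\ge C\|\Sigma^{-1}\|_\infty\lambda_{\mathsf L}$, then $S\subseteq\hat S_{\mathsf L}$ with high probability. In particular, under (U1)–(U4) with $\lambda_{\mathsf L}=A\lambda_0$ and $N\to\infty$, it suffices that $\beta_{\min}$ exceed a large constant times $\sqrt{\phi\log N/T}$.*

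*(b) Suppose that (U4) holds, $\phi\to\infty$, and $N\ge s+\lceil\phi^{3/2}\rceil$. Take any deterministic sequence with $A\lambda_0\le\lambda_{\mathsf L}=O(\sqrt\phi\,\lambda_0)$. There is a sequence of Gaussian one-factor markets satisfying (U1)–(U3) in which*
$$
\beta_{\min}\ge\tfrac13\sqrt{\phi\log N/T}\qquad\text{and}\qquad\mathbb P(S\subseteq\hat S_{\mathsf L})\to0.
$$

Part (b) covers all penalty levels from the noise level up to the one used by UT. The next theorem shows that removing the penalty is not enough. Let $\mathrm{RSS}(U)=\min_x\|\iota-R_Ux\|_2^2$, where $R_U$ collects the columns in $U$.

**Theorem 5 (failure of best subset selection).** *Let $s<N$, $s/\sqrt T\to\infty$, and $s/T\to0$. Let $0<a\le1/(2\sqrt s)$ with $a=o(s/T)$. There is a sequence of i.i.d. markets satisfying Condition 1 with an absolute constant $K$, with $\Sigma=I$, $\theta\in[1/4,1/2]$, $|S|=s$, and $\beta_{\min}\ge2a/3$, in which*
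$$
\mathbb P\Big(\min_{|U|=s}\mathrm{RSS}(U)<\mathrm{RSS}(S)\Big)\to1.
$$

Whenever $\sqrt{T\log N}\ll s\ll T/\log N$, we can take $a\gg\lambda_0$. Procedure 1 then succeeds in the same markets. For example, let $N=T^2$ and $s\asymp T^{2/3}$. Exhaustive search fails at every signal of order $o(T^{-1/3})$, whereas Procedure 1 needs only a constant times $\sqrt{\log T/T}$.

**Remark 1.** In these markets, OLS on $S$ has a coefficient of size $o_p(s/T)$ and leaves a score of order $s/T$ on an irrelevant asset. Consider a SCAD, MCP, or capped-$\ell_1$ penalty of fixed shape. For this OLS fit to be stationary, the penalty level must be at least that score and at most a fixed multiple of that coefficient. With probability tending to one, no level does both. Hence the usual oracle property cannot deliver Theorem 1.

## 5 Conclusion

The assets of a sparse efficient portfolio can be identified exactly, by convex programming, at signal strength of order $\sqrt{\log N/T}$. Neither the number of relevant assets nor the strength of the factors enters this threshold. The Lasso and best subset selection do not attain it over the same class of markets.

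Our results concern rates. The constants are conservative, the tuning requires an upper bound on $K$, and we have not examined numerical performance. We leave open whether the same threshold is attainable in polynomial time with only finitely many moments.

## References

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS* 25.

Ao, M., Y. Li, and X. Zheng (2019). Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies* 32, 2890–2919.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance* 54, 655–671.

Chang, W., A. K. Kuchibhotla, and A. Rinaldo (2023). Inference for projection parameters in linear regression: Beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Fan, J., H. Liu, Q. Sun, and T. Zhang (2018). I-LAMM for sparse learning. *Annals of Statistics* 46, 814–841.

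Fan, J., H. Weng, and Y. Zhou (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Fang, C., C. J. Li, Z. Lin, and T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS* 31.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR* 188, 739–741.

Guo, Y., Z. Zhu, and J. Fan (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Kolar, M. and H. Liu (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Transactions on Information Theory* 61, 1063–1083.

Mai, Q., H. Zou, and M. Yuan (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99, 29–42.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7, 77–91.

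Nguyen, L. M., J. Liu, K. Scheinberg, and M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Uematsu, Y. and S. Tanaka (2026). Post-screening portfolio selection. arXiv:2604.17593.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Z., H. Liu, and T. Zhang (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Annals of Statistics* 42, 2164–2201.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research* 11, 1081–1107.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2277–2293.

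# Supplementary Material

## A Proofs of the Theoretical Results

We first fix notation shared with Section B. Let $\epsilon_0=10^{-4}$, and define the norm
$$
\|u\|_*=\big(\|u\|_M^2+\lambda^2\|u\|_1^2\big)^{1/2}.
$$
Condition 1(a) gives $\|u\|_2\le\sqrt K\|u\|_M$. Hence $m\le K/(9\tau^2)\le\lambda^{-2}$, and
$$
\lambda\|u_J\|_1\le\lambda\sqrt{mK}\,\|u\|_M\le\|u\|_M/300\quad\text{for all }u. \tag{A.1}
$$
In particular, $\|u\|_*\le2\|u\|_M$ if $u$ is supported on $J$.

Let $P$ be the $N\times N$ matrix with $P_{JJ}=(M_{JJ})^{-1}$ and zeros elsewhere. Then $PMP=P$, and $PM$ is the $M$-orthogonal projection onto the vectors supported on $J$. Define
$$
\xi_k=g_k-M(\beta-b_k),\qquad \gamma_k=\beta+P\xi_k,\qquad \zeta_k=(I-MP)\xi_k,
$$
with $\xi_{-1}=0$. The vector $\gamma_k$ is the comparison point at stage $k$. By construction,
$$
g_k=M(\gamma_k-b_k)+\zeta_k,\qquad (\zeta_k)_J=0,\qquad (\gamma_k)_{J^c}=\beta_{J^c}.
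$$
Therefore the gradient of the smooth part of (3.1) at $b_{k+1}$ is
$$
\nabla_k=M(b_{k+1}-\gamma_k)+(\hat M_0-M)(b_{k+1}-b_k)-\zeta_k. \tag{A.2}
$$

### A.1 Proof of Theorem 1

Here $J=S$ and $\delta=0$. Since $3\tau\le\|\beta\|_2\le\sqrt K$, we have $\lambda\le1$. Work on the event of Lemma 3. Lemma 4 gives
$$
\|b_L-\gamma_L\|_*\le h_L,\qquad \|\hat\beta-\gamma_L\|_*\le h_L/4.
$$
Moreover, $h_L\le2\lambda_0^2\le2\lambda/A^2$. Thus $\sqrt Kh_L\le\lambda/4$ for large $A$.

By Lemma 3(b), $\|\hat\beta-\beta\|_\infty\le\sqrt Kh_L/4+\lambda/2<3\tau$. So $\hat\beta_j$ has the sign of $\beta_j$ for every $j\in S$.

Now let $j\notin S$. Since $\gamma_{L,j}=0$, we have $|b_{L,j}|\le\sqrt Kh_L\le\tau$. Hence coordinate $j$ is penalized in the last program. The constraint (3.2) is inactive at $\hat\beta$, because by (B.1) its left side is at most $(1+\epsilon_0)(5h_L/4)^2<4h_L^2$.

If $\hat\beta_j\ne0$, optimality would therefore require $|\nabla_{L,j}|=\lambda$. However, (A.2), (B.1), and $\|e_j\|_*\le\sqrt{K+1}$ give
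$$
|\nabla_{L,j}|\le\sqrt Kh_L/4+6\epsilon_0\sqrt{K+1}\,h_L+\lambda/2<\lambda .
$$
Hence $\hat\beta_j=0$. ∎

### A.2 Proof of Theorem 2

Take $c\le1/50$, so that $h_0\ge100\delta$, and work on the event of Lemma 3. Let $k$ be the largest index in $\{0,\dots,L\}$ with $h_k\ge100\delta$. Then $h_k\le\max\{200\delta,2\lambda_0^2\}$. Lemmas 3(a) and 4 give
$$
\|\hat\beta-\gamma_k\|_M\le h_k+\sum_{i\ge k}3h_i\le7h_k.
$$
Since $\gamma_k-\beta=P\xi_k$, Lemma 3(b) and (c) yield
$$
\|\hat\beta-\beta\|_M\le C\left(\sqrt{\frac{m+\log N}{T}}+\delta\right),\qquad
\|\hat\beta-\beta\|_\infty+|\mu'(\hat\beta-\beta)|\le C(\lambda_0+\delta). \tag{A.3}
$$

Put $q=\mu'\beta\ge1/(1+K)$ and $\hat q=\hat\mu_{L+1}'\hat\beta$. The vector $\hat\beta$ is determined before block $I_{L+1}$, and $\|\hat\beta\|_M\le\sum_i3h_i\le12$. Lemma 1 and (A.3) therefore give $|\hat q-q|\le C(\lambda_0+\delta)$ with high probability. For small $c$, this implies $\hat q\ge q/2$. Finally,
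$$
\hat w-w^*=\frac{\bar\rho}{\hat q}(\hat\beta-\beta)+\frac{\bar\rho\,(q-\hat q)}{q\hat q}\,\beta .
$$
Both claims follow from (A.3), together with $\|\beta\|_M<1$, $\|u\|_\Sigma\le\|u\|_M$, and $\|u\|_\infty\le\|u\|_2\le\sqrt K\|u\|_M$. ∎

### A.3 Proof of Corollary 1

We have $\mu=(\theta/\bar\rho)\Sigma w^*$ and $\|w^*\|_\Sigma^2=\bar\rho^2/\theta$. Thus $\mathrm{SR}(\hat w)/\sqrt\theta$ is the cosine of the angle between $\hat w$ and $w^*$ in the $\Sigma$-inner product. It follows that
$$
\sqrt\theta-\mathrm{SR}(\hat w)=\frac{\sqrt\theta}{2}\left\|\frac{\hat w}{\|\hat w\|_\Sigma}-\frac{w^*}{\|w^*\|_\Sigma}\right\|_\Sigma^2\le\frac{2\theta^{3/2}}{\bar\rho^2}\|\hat w-w^*\|_\Sigma^2 .
$$
Now apply Theorem 2. ∎

### A.4 Proof of Theorem 3

Let $a^2=\eta\lambda_0^2/2$ and $\mu^0=(s-1)^{-1/2}\sum_{j<s}e_j$. Let $\mathbb P_0$ be the law of an i.i.d. sample from $\mathcal N(\mu^0,I)$. For $s\le j\le N$, let $\mathbb P_j$ be the corresponding law with mean $\mu^0+ae_j$. Under $\mathbb P_j$, we have $\theta=1+a^2\le2$ and $\beta_{\min}=a/(1+\theta)\ge a/3$.

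Define $\mathcal E_j=\{j\in\tilde S,\ |\tilde S|\le N^{1-\eta}\}$. Then $\sum_{j\ge s}\mathbb P_0(\mathcal E_j)\le N^{1-\eta}$, so some $j\ge s$ satisfies $\mathbb P_0(\mathcal E_j)\le2N^{-\eta}$. The likelihood ratio $d\mathbb P_j/d\mathbb P_0$ has second moment $e^{Ta^2}=N^{\eta/2}$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives $\mathbb P_j(\mathcal E_j)\le\sqrt2N^{-\eta/4}$. ∎

### A.5 Proof of Theorem 4

**(a)** Let $\hat\mu$ and $\hat M$ be the full-sample moments. Put $E=\hat M-M$, $\xi=\hat\mu-\hat M\beta$, and $\Delta=\hat\beta_{\mathsf L}-\beta$. By Lemmas 1 and 2, with high probability (B.1) holds and
$$
\|\xi\|_\infty\le\lambda_{\mathsf L}/8,\qquad \max_{i,j}|E_{ij}|\le C\lambda_0.
$$
The optimality condition is $\hat M\Delta=\xi-\lambda_{\mathsf L}\kappa$, where $\kappa$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_{\mathsf L}$. Multiplying by $\Delta'$ gives
$$
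\Delta'\hat M\Delta+\tfrac12\lambda_{\mathsf L}\|\Delta\|_1\le2\lambda_{\mathsf L}\|\Delta_S\|_1\le2\lambda_{\mathsf L}\sqrt{sK}\,\|\Delta\|_M .
$$
For small $c$ this implies $\lambda\|\Delta\|_1\le\|\Delta\|_M$. Then (B.1) gives $\Delta'\hat M\Delta\ge\|\Delta\|_M^2/2$. Hence $\|\Delta\|_M\le C\sqrt s\,\lambda_{\mathsf L}$ and $\|\Delta\|_1\le Cs\lambda_{\mathsf L}$.

As in Kolar and Liu (2015), we compare the Lasso with a multiple of the target. Put $\alpha=1-(1+\theta)\mu'\Delta$ and $\omega=\xi-E\Delta$. Since $\mu=(1+\theta)\Sigma\beta$,
$$
\Sigma(\hat\beta_{\mathsf L}-\alpha\beta)=M\Delta=\omega-\lambda_{\mathsf L}\kappa. \tag{A.4}
$$
The bounds on $\Delta$ give
$$
|\alpha-1|\le C\sqrt s\,\lambda_{\mathsf L},\qquad \|\omega\|_\infty\le(1/8+Cs\lambda_0)\lambda_{\mathsf L}. \tag{A.5}
$$
Thus $\alpha\ge1/2$ and $\|\hat\beta_{\mathsf L}-\alpha\beta\|_\infty\le C\|\Sigma^{-1}\|_\infty\lambda_{\mathsf L}$, which proves the first claim.

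For the second claim, (U4) gives $s\lambda_0\to0$. As UT observe, the Woodbury formula gives
$$
\|\Sigma^{-1}\|_\infty\le\|\Sigma_\varepsilon^{-1}\|_\infty+\|\Sigma_\varepsilon^{-1}\|_\infty^2\|B\|_\infty\|B\|_1\big\|(\Sigma_f^{-1}+B'\Sigma_\varepsilon^{-1}B)^{-1}\big\|_\infty=O(\sqrt\phi).
$$

**(b)** Write $\ell=\lambda_{\mathsf L}$, $d=\lceil\phi\lambda_0^2/\ell^2\rceil+3$, and $\sigma=\ell\sqrt d$. Eventually $4\le d\le\phi-2\le s-2$. Also $\sqrt\phi\,\lambda_0\le\sigma=O(\sqrt\phi\,\lambda_0)$. By (U4), $s\sigma\to0$.

Let $D=\{2,\dots,d+1\}$ and $D'=\{s+1,\dots,s+\lceil\phi^{3/2}\rceil\}$. Define $B,\beta\in\mathbb R^N$ by
$$
B_1=1,\qquad B_j=d^{-1/2}\ \ (j\in D),\qquad B_j=\phi^{-1/2}\ \ (j\in D'),
$$
$$
\beta_1=-\sigma/3,\qquad \beta_j=\sigma\ \ (2\le j<s),\qquad \beta_s=1/4,
$$
with all other entries zero. Set $\Sigma=I+BB'$. Then
$$
\|B\|_2^2\asymp\sqrt\phi,\qquad \|B\|_1\asymp\phi,\qquad B'\beta=O(\sigma\sqrt\phi)=o(\phi^{-1/2}),\qquad \beta'\Sigma\beta\to1/16.
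$$
Let $\theta\in(0,1)$ solve $\theta/(1+\theta)^2=\beta'\Sigma\beta$, and set $\mu=(1+\theta)\Sigma\beta$. The market $\mathcal N(\mu,\Sigma)$ has squared Sharpe ratio $\theta$ and screening target $\beta$. It satisfies (U1)–(U3) with $\mu_\varepsilon=(1+\theta)\beta$ and $\mu_f=(1+\theta)B'\beta$, and it satisfies Condition 1 with an absolute constant. Eventually $\beta_{\min}=\sigma/3$.

Put $\bar\omega=\sum_{j\in D}B_j\omega_j$. The vector $\sum_{j\in D}B_je_j$ has $M$-norm at most $2$. Lemma 1 thus gives the same bound for $|\bar\omega|$ as (A.5) gives for $\|\omega\|_\infty$. Hence, with probability tending to one,
$$
\|\omega\|_\infty\le\ell/4,\qquad |\bar\omega|\le\ell/4,\qquad |\alpha-1|\sigma=o(\ell).
$$

Let $H$ denote coordinatewise soft thresholding at level $\ell$. By (A.4), $\hat\beta_{\mathsf L}=H(\alpha\beta+\omega+zB)$ with $z=B'(\alpha\beta-\hat\beta_{\mathsf L})$. So $z$ is the unique zero of the strictly increasing function
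$$
f(y)=y+B'\{H(\alpha\beta+\omega+yB)-\alpha\beta\}.
$$
Consider $z^*=(\sigma+\alpha\beta_1-\bar\omega)/2$. Eventually $|z^*-\sigma/3|\le\ell/4$, and in particular $z^*>0$. The entries of $\alpha\beta+\omega+z^*B$ behave as follows.

- Entry $1$ has magnitude at most $\ell/2+o(\ell)<\ell$.
- Entries in $D'$ have magnitude at most $\ell/4+\ell/3+\ell/4<\ell$.
- Entries in $D$ are at least $\alpha\sigma-\ell/4>\ell$, since $\sigma\ge2\ell$.

Therefore $f(z^*)=2z^*-\alpha\beta_1+\bar\omega-\sigma=0$. It follows that $z=z^*$ and $\hat\beta_{\mathsf L,1}=0$, although $1\in S$. ∎

### A.6 Proof of Theorem 5

Let $v_t$ be uniform on $\{-1,1\}$ and let $z_{tj}$ be standard normal, all independent. Put $\mu_1=1/2$ and $\mu_2=\dots=\mu_s=a$. Define
$$
r_{tj}=\mu_j+\sqrt{1+v_t}\,z_{tj}\ \ (j\le s),\qquad r_{t,s+1}=v_t,\qquad r_{tj}=z_{tj}\ \ (j>s+1).
$$
Then $\Sigma=I$, $\theta\in[1/4,1/2]$, $\beta=\mu/(1+\theta)$, and $S=\{1,\dots,s\}$. Given $v_t$, the variable $u'r_t$ is Gaussian with mean at most $2\|u\|_M$ in magnitude and variance at most $2\|u\|_M^2$. So Condition 1 holds with an absolute constant.

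Let $\hat b$ and $\hat u$ be the coefficient and residual vectors from regressing $\iota$ on $R_S$. Put $\chi=v'\hat u/T$, where $v=(v_1,\dots,v_T)'$.

**(i) The irrelevant asset has a large score.** Rotate the columns of $R_S$ so that the first direction is $\mu_S/\sqrt\theta$. The first column becomes a vector $x$ with entries $\sqrt\theta+\sqrt{1+v_t}\,\tilde z_t$, where the $\tilde z_t$ are independent standard normal variables.

Let $\Pi$ be the orthogonal projection onto the span of the other $s-1$ columns. Let $T_+$ be the number of dates with $v_t=1$. Since $T_+/T\to1/2$ in probability, we may assume $T_+>s$. Given $(v,x)$, $\Pi$ is a uniformly distributed projection of rank $s-1$ on those dates. In particular, $\Pi v=\Pi\iota$.

Let $y$ be a fixed linear combination of $\iota$ and $x$, and let $y_+$ be its restriction to those dates. Conditionally, $y'\Pi y$ equals $\|y_+\|_2^2$ times a $\mathrm{Beta}((s-1)/2,(T_+-s+1)/2)$ variable. This variable has mean $(s-1)/T_+$ and relative standard deviation $O(s^{-1/2})$. The law of large numbers and polarization give
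$$
\frac{\iota'\Pi\iota}{T}=\frac sT\{1+o_p(1)\},\qquad \frac{\iota'\Pi x}{T}=\frac sT\{\sqrt\theta+o_p(1)\},\qquad \frac{x'\Pi x}{T}=O_p(s/T).
$$
By partitioned regression, $\hat u=(I-\Pi)(\iota-\hat cx)$, where
$$
\hat c=\frac{x'(I-\Pi)\iota}{x'(I-\Pi)x}=\frac{\sqrt\theta}{1+\theta}+o_p(1).
$$
Both $v'\iota/T$ and $v'x/T$ are $O_p(T^{-1/2})=o_p(s/T)$. Consequently,
$$
\chi=-\frac sT\left\{\frac1{1+\theta}+o_p(1)\right\}.
$$

**(ii) Some relevant asset has a small coefficient.** By Lemma 1 and a $1/4$-net, the eigenvalues of $R_S'R_S/T$ lie in $[1/2,2]$ with probability tending to one. The vector $R_S'(\iota-R_S\beta_S)/T$ is an average of i.i.d. centered vectors, and its expected squared norm is $O(s/T)$. Thus $\|\hat b-\beta_S\|_2^2=O_p(s/T)$. Some $j\in\{2,\dots,s\}$ therefore satisfies
$$
|\hat b_j|\le a+O_p(T^{-1/2})=o_p(s/T).
$$

**(iii) Exchanging the two assets improves the fit.** Let $U=(S\setminus\{j\})\cup\{s+1\}$. The residual $\hat u+\hat b_jR_j-\chi v$ is attainable using the assets in $U$. Since $R_j'\hat u=0$, $\|v\|_2^2=T$, and $\|R_j\|_2^2=O_p(T)$,
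$$
\frac{\mathrm{RSS}(U)-\mathrm{RSS}(S)}{T}\le-\chi^2-2\chi\hat b_j\frac{v'R_j}{T}+\hat b_j^2\frac{\|R_j\|_2^2}{T}=-\chi^2\{1+o_p(1)\}.
$$
The right side is negative with probability tending to one. ∎

## B Lemmas and the Proofs

In this section, constants do not depend on $A$. We use two standard facts (Vershynin, 2018, Sections 2.7, 4.2 and 4.4).

- If $\mathbb ED=0$ and $\mathbb Ee^{|D|/C}\le2$, then $\mathbb Ee^{\eta D}\le e^{C_1^2\eta^2}$ for $|\eta|\le1/C_1$, where $C_1$ is an absolute multiple of $C$.
- A Euclidean unit sphere in dimension $d$ has an $\eta$-net with at most $(1+2/\eta)^d$ points. The maximum absolute value of a linear form on the sphere is at most twice that on a $1/2$-net. The same holds for a quadratic form and a $1/4$-net.

**Lemma 1.** *Assume Condition 1. Let $\hat\mu$ and $\hat M$ be the sample moments over dates $t_0+1,\dots,t_0+n$. Let $u,v$ be $\mathcal F_{t_0}$-measurable, and let $1\le x\le n$. Each of the inequalities*
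$$
|u'(\hat\mu-\mu)|\le C\|u\|_M\sqrt{x/n},\qquad |u'(\hat M-M)v|\le C\|u\|_M\|v\|_M\sqrt{x/n}
$$
*fails with probability at most $4e^{-x}$.*

*Proof.* Condition on $\mathcal F_{t_0}$ and normalize $\|u\|_M=\|v\|_M=1$. We use the martingale decomposition of Gordin (1969). For $p\in\{1,2\}$, put
$$
Y_t=(u'r_t)^p-\mathbb E(u'r_t)^p,\qquad Z_t=\sum_{i=t+1}^T\mathbb E[Y_i\mid\mathcal F_t],\qquad D_t=Y_t+Z_t-Z_{t-1},
$$
where $u$ is held fixed in the expectations. Then $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$, and $|Z_t|\le K$ by Condition 1(c). Condition 1(b) now gives $\mathbb E[e^{|D_t|/C}\mid\mathcal F_{t-1}]\le2$.

Apply the first fact conditionally, with $\eta=\pm\sqrt{x/n}/C_1$, and iterate over the block. Markov's inequality gives $|\sum_tD_t|\le2C_1\sqrt{nx}$ with probability at least $1-2e^{-x}$. Also $|\sum_tY_t-\sum_tD_t|\le2K$.

The case $p=1$ is the first inequality. The case $p=2$, applied to $u+v$ and $u-v$, gives the second. ∎

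**Lemma 2.** *Assume Condition 1 and $\lambda\le1$. Let $\hat M$ be the sample second moment over a block of at least $T/8$ consecutive dates, and put $E=\hat M-M$. With high probability,*
$$
|u'Eu|\le\epsilon_0\|u\|_*^2\quad\text{and}\quad|u'Ev|\le2\epsilon_0\|u\|_*\|v\|_*\quad\text{for all }u,v\in\mathbb R^N. \tag{B.1}
$$

*Proof.* Let $d=\lceil2K/\lambda^2\rceil+1\le4K/\lambda^2$. In each coordinate subspace of dimension $\min\{d,N\}$, take a $1/4$-net of the unit sphere for $\|\cdot\|_M$. Together these nets have at most $(9N)^d\le N^{3d}$ points.

Apply Lemma 1 with $x=(3d+\nu)\log N\le CT/A^2$ and take a union bound. For large $A$, with high probability $|u'Eu|\le\epsilon_0\|u\|_M^2$ for every $d$-sparse $u$.

We extend this bound by Maurey's sampling argument, as in Oliveira (2013). Let $Q=\epsilon_0M\pm E$. Its quadratic form is nonnegative on $d$-sparse vectors, and $Q_{jj}\le2\epsilon_0K$. Given $u\ne0$, let $V$ be the average of $d$ independent vectors, each equal to $\|u\|_1\operatorname{sgn}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. Taking the expectation over $V$ only,
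$$
0\le\mathbb E[V'QV]\le(1-1/d)\,u'Qu+2\epsilon_0K\|u\|_1^2/d.
$$
Hence $u'Qu\ge-\epsilon_0\lambda^2\|u\|_1^2$, which is the first inequality. For the second, normalize $\|u\|_*=\|v\|_*=1$ and apply the first to $u\pm v$. ∎

**Lemma 3.** *Assume Condition 1 and $\lambda\le1$. With high probability, (B.1) holds for $E=\hat M_0-M$, and the following hold for all $0\le k\le L$:*

*(a) $\|b_{k+1}-b_k\|_*\le3h_k$;*

*(b) $\max\{\|P\xi_k\|_\infty,\ \|\zeta_k\|_\infty,\ |\mu'P\xi_k|\}\le\lambda/2$;*

*(c) $\|P(\xi_k-\xi_{k-1})\|_M\le h_k/8$ and $\|P\xi_k\|_M\le C\sqrt{(m+\log N)/T}$.*

*Proof.* Lemma 2 gives (B.1). On that event, (3.2) implies $(1-\epsilon_0)\|b_{k+1}-b_k\|_*^2\le4h_k^2$, which proves (a).

We next check that the blocks are long enough. Let $y=T/\log N$, so that $A^2\le y\le T$. Since $L\le Cy^{1/4}$, we have $L(\log N+L)\le CT/A$. Recall that $m\le\min\{N,y/A^2\}$. If $m\ge1$, then
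$$
mL\le m\{1+\log_2(y/m)\}+m\log_2N\le3\sqrt{my}+2m\log N\le5T/A.
$$
For large $A$ we have $T\ge4L$, so $n_k\ge T(2^{-k}+L^{-1})/16$ for $0\le k\le L$. Writing $x_k=(\nu+1)\log N+k$, we obtain
$$
\frac{2m+x_k}{n_k}\le\frac CA,\qquad \frac{h_k}{\sqrt{n_k}}\le\frac{C\,2^{-k/2}}{\sqrt T}. \tag{B.2}
$$

The score errors satisfy
$$
\xi_0=\hat\mu_0-\mu,\qquad \xi_k-\xi_{k-1}=-(\hat M_k-M)(b_k-b_{k-1})\quad(k\ge1).
$$
The vector $b_k-b_{k-1}$ is determined by the blocks $I_0,\dots,I_{k-1}$, so Lemma 1 applies to it on block $I_k$. By (a), its $M$-norm is at most $6h_k$.

For (b), consider the $2N+1$ deterministic vectors $Pe_j$, $(I-PM)e_j$, and $P\mu=PM\beta$. Each has $M$-norm at most $\sqrt K$, because $\|Pe_j\|_M^2=P_{jj}\le K$ and $PM$ is an $M$-orthogonal projection. Apply Lemma 1 with $x=x_k$. For every such vector $u$ and every $k$,
$$
|u'(\xi_k-\xi_{k-1})|\le Ch_k\sqrt{x_k/n_k}\le C\,2^{-k/2}\sqrt{k+1}\,\lambda_0.
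$$
The additional failure probability is at most $4(2N+1)\sum_ke^{-x_k}\le CN^{-\nu}$. Summing the increments gives $|u'\xi_k|\le C\lambda_0\le\lambda/2$ for large $A$. This proves (b).

For (c), note that $\|P\xi\|_M$ is the maximum of $u'\xi$ over vectors $u$ supported on $J$ with $\|u\|_M\le1$. The claim is trivial if $m=0$. Otherwise, take a $1/2$-net with at most $5^m\le e^{2m}$ points, and apply Lemma 1 with $x=2m+x_k$. With high probability, for all $k$,
$$
\|P(\xi_k-\xi_{k-1})\|_M\le Ch_k\sqrt{(2m+x_k)/n_k}.
$$
The first bound in (B.2) makes this at most $h_k/8$ for large $A$. The second shows that its sum over $k$ is at most $C\sqrt{(m+\log N)/T}$. ∎

**Lemma 4.** *On the event of Lemma 3, every $k\le L$ with $h_k\ge100\delta$ satisfies*
$$
\|b_k-\gamma_k\|_*\le h_k,\qquad \|b_{k+1}-\gamma_k\|_*\le h_k/4.
$$

*Proof.* We argue by induction. For $k=0$, we have $\delta\le1/50$. Then (A.1) and Lemma 3(c) give
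$$
\|\gamma_0\|_*\le\|\beta\|_M+\lambda\|\beta_J\|_1+\delta^2+2\|P\xi_0\|_M\le1+\tfrac1{300}+\tfrac1{2500}+\tfrac12<h_0.
$$
Next, for $k<L$, the second inequality at stage $k$ implies the first at stage $k+1$:
$$
\|b_{k+1}-\gamma_{k+1}\|_*\le h_k/4+2\|P(\xi_{k+1}-\xi_k)\|_M\le h_{k+1}.
$$
It remains to derive the second inequality from the first at the same stage. Write $h=h_k$, $F=F_k$, and $\Delta=b_{k+1}-\gamma_k$. Let $G$ be the symmetric difference of $J$ and $F$.

**(i) Basic inequality.** By (B.1) and the first inequality, $\gamma_k$ satisfies (3.2). Optimality of $b_{k+1}$ therefore gives
$$
\nabla_k'\Delta\le\lambda\sum_{j\notin F}\big(|\gamma_{k,j}|-|\gamma_{k,j}+\Delta_j|\big).
$$
For $j\in J\setminus F$, the summand is at most $|\Delta_j|$. For $j\in J^c\setminus F$, it is at most $2|\beta_j|-|\Delta_j|$. Hence
$$
\nabla_k'\Delta\le\lambda\|\Delta_G\|_1-\lambda\|\Delta_{J^c}\|_1+2\delta^2.
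$$
Lemma 3(a) and the first inequality give $\|\Delta\|_*\le4h$. By (B.1),
$$
|\Delta'(\hat M_0-M)(b_{k+1}-b_k)|\le24\epsilon_0h^2.
$$
Also $|\zeta_k'\Delta|\le\lambda\|\Delta_{J^c}\|_1/2$, by Lemma 3(b) and $(\zeta_k)_J=0$. Substituting (A.2), we obtain
$$
\|\Delta\|_M^2+\tfrac\lambda2\|\Delta_{J^c}\|_1\le24\epsilon_0h^2+\lambda\|\Delta_G\|_1+2\delta^2. \tag{B.3}
$$

**(ii) Size of $G$.** Lemma 3(b) gives $|\gamma_{k,j}|\ge2\tau$ on $J$. So $|b_{k,j}-\gamma_{k,j}|\ge\tau$ for $j\in J\setminus F$. For $j\in F\setminus J$, we have $\gamma_{k,j}=\beta_j$, so either $|b_{k,j}-\gamma_{k,j}|\ge\tau/2$ or $|\beta_j|\ge\tau/2$. Therefore
$$
|G|\le\frac{4\|b_k-\gamma_k\|_2^2}{\tau^2}+\frac{2\|\beta_{J^c}\|_1}{\tau}.
$$
Since $\tau=100K\lambda$ and $\|b_k-\gamma_k\|_2^2\le Kh^2$, this yields
$$
K\lambda^2|G|\le4\cdot10^{-4}h^2+\delta^2/50.
$$

**(iii) Contraction.** By the Cauchy–Schwarz inequality,
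$$
\lambda\|\Delta_G\|_1\le\lambda\sqrt{K|G|}\,\|\Delta\|_M\le\tfrac12\|\Delta\|_M^2+\tfrac12K\lambda^2|G|.
$$
Insert this into (B.3) and use $\delta\le h/100$ to get
$$
\|\Delta\|_M^2+\lambda\|\Delta_{J^c}\|_1\le48\epsilon_0h^2+K\lambda^2|G|+4\delta^2\le57\cdot10^{-4}h^2\le(h/12)^2.
$$
Finally, (A.1) and $h\le2$ give
$$
\|\Delta\|_*\le\|\Delta\|_M+\lambda\|\Delta_J\|_1+\lambda\|\Delta_{J^c}\|_1\le\frac h{12}+\frac h{3600}+\frac h{72}<\frac h4 .
$$
This completes the induction. ∎
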